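# A Generic Algorithm for Convex Problems with Few Flat Directions

Claude

*Autonomous unpublished manuscript*

*An alternate title: Dimension Reduction by Smoothing*

**Abstract.** Suppose that a convex function is flatter than a quadratic of curvature κ in only r directions, and that these directions are unknown. We show that Õ(r+1) inexact gradients of its Moreau envelope suffice to minimize it to high accuracy. The bound does not depend on the dimension, and it needs neither strong convexity nor a Hessian. With standard inner solvers, this replaces the radius in the classical smooth, finite-sum and nonsmooth complexity bounds by Kolmogorov widths of the sublevel sets. For every sequence of widths, we prove lower bounds for linear-span methods that match up to logarithmic factors. For a single function, they hold for all deterministic methods.

## 1. Focus of this work

### Composite finite sums

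Our main problem is

$$\min_{x\in\mathbb R^d}\Big\{f(x)=f_0(x)+\psi(x)\Big\},\qquad f_0=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

Each $f_i$ is convex and $L$-smooth. The penalty $\psi$ is closed, proper and convex, and we can compute its values and its proximal operator. One oracle call returns $f_i(x)$ and $\nabla f_i(x)$.

Fix a minimizer $x^\star$ and let $S(\Delta)=\{x: f(x)\le f^\star+\Delta\}$. We are given a point of $S(\Delta_0)$, the number $\Delta_0$, and a radius $R$ with $S(\Delta_0)\subset B(x^\star,R)$.

### Motivation

QuickeNing [Lin, Mairal and Harchaoui, 2017] runs L-BFGS on the Moreau envelope of $f$, with gradients supplied by an inner method $\mathcal M$. It aims to use composite structure, finite-sum structure and curvature together. It matches or beats Catalyst [Lin, Mairal and Harchaoui, 2015] in most of the reported experiments, but its guarantee is no better than that of $\mathcal M$.

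For $\mu$-strongly convex problems, Catalyst's complexity $\tilde O(n+\sqrt{nL/\mu})$ is already optimal [Woodworth and Srebro, 2016]. A proven gain must therefore use more than $L$ and $\mu$. We ask **what a generic wrapper can gain when only a few directions are responsible for the ill-conditioning**.

| | Composite | Finite sum | Proven gain from few flat directions |
|---|---|---|---|
| Catalyst, QuickeNing | ✔ | ✔ | ✗ |
| Conjugate gradients | ✗ | ✗ | quadratics only |
| Cutting planes on a block of variables | — | ✔ | only if the directions are given |
| This work | ✔ | ✔ | ✔ |

Here is a typical consequence of our results. If $f$ has quadratic growth $\mu$ away from an unknown $r$-dimensional affine subspace through $x^\star$, then

$$\tilde O\Big((r+1)\big(n+\sqrt{nL/\mu}\big)\Big)$$

oracle calls suffice. Along that subspace $f$ may be arbitrarily degenerate, since $R$ and $1/\varepsilon$ appear only in logarithms.

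## 2. Main idea

### Measuring flatness

The $j$-th Kolmogorov width of the sublevel set is

$$w_j(\Delta)=\min_{\dim U\le j}\ \max_{x\in S(\Delta)}\operatorname{dist}(x-x^\star,U),$$

where $U$ ranges over linear subspaces. Classical bounds use only the radius $w_0$. For a quadratic with eigenvalues $\mu_1\le\mu_2\le\cdots$, we have $w_j(\Delta)=\sqrt{2\Delta/\mu_{j+1}}$.

### The role of the Moreau envelope

For $\kappa>0$, let

$$F(y)=\min_u\Big\{f(u)+\frac\kappa2\|u-y\|^2\Big\}.$$

At accuracy $\Delta$, evaluating $F$ handles everything on lengths below $\sqrt{\Delta/\kappa}$. If $w_r(\Delta)$ is below this length, only $r$ directions are left for the outer method. The difficulty is that we do not know them, and the gradients of $F$ can be almost orthogonal to them.

We never try to approximate these directions. We maintain a subspace $V$ that only needs to be *transversal*, in the sense that slices of the sublevel set orthogonal to $V$ are short. A cutting-plane method locates the projection of $x^\star$ on $V$. Each of its queries is answered, in logarithmically many steps, by a cut or by a long chord orthogonal to $V$. In the second case we add the chord to $V$. All earlier cuts stay valid, and this case occurs at most $2r$ times.

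## 3. Another look at Quasi-Newton and cutting-plane methods

**Quasi-Newton methods.** The global superlinear bounds of Jin, Jiang and Mokhtari [2024] require a Lipschitz Hessian and start after a time that grows with $d$. Under a Lipschitz Hessian, Mokhtari and Patitucci [2026] obtain the rate $O(\min\{k^{-2},dk^{-3}\})$. For dense Hessians, this improves on acceleration once $k\gtrsim d$.

**Spectral methods.** Sketched preconditioners remove a few *large* eigenvalues [Gonen, Orabona and Shalev-Shwartz, 2016]. For quadratics, the effect of a few *small* eigenvalues is classical [Axelsson and Lindskog, 1986], as is their deflation [Nicolaides, 1987]. Our result extends this effect to all convex functions.

**Cutting planes on a block.** The closest earlier work we know is by Gladin, Alkousa and Gasnikov [2021]. They apply Vaidya's method to a *given* small block of variables, and an accelerated method to the remaining strongly convex block. Fomin and Gasnikov [2026] reduce the inner cost for saddle-point problems with a given block. Here the block is unknown, and the only assumption concerns the shape of a sublevel set.

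**Borrowed tools.** We use centroid cuts [Levin, 1965] and projections of a fixed anchor on shrinking sets [Haugazeau, 1968]. Our rescaling of queries toward the initial point is related to the radial method of Renegar [2016].

## 4. The algorithm

We describe one **stage**. It receives $\kappa$, $\Delta\le\Delta_0$ and $x_0\in S(\Delta)$, and returns a point of $S(3\Delta/4)$.

Replace $f$ by $x\mapsto [f(x_0+\sqrt{\Delta/\kappa}\,x)-f(x_0)]/\Delta$. In these **normalized units**,

$$x_0=0,\quad f(0)=0,\quad f^\star\ge-1,\quad \kappa=\Delta=1,\quad \|x^\star\|\le\rho,$$

where $\rho=\max\{1,R\sqrt{\kappa/\Delta}\}$ is computed in the original units.

### Obtaining inexact cuts

A **certified step** at $y$ is a point $z$ together with an affine function $\ell$, of slope $g$, such that

$$\ell\le f\ \text{ on }B(0,\rho),\qquad f(z)+\tfrac12\|z-y\|^2+\tfrac12\|g\|^2\le \ell(y)+\tfrac18. \tag{2}$$

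The exact proximal point $z$ gives one, with $g=y-z=\nabla F(y)$ and $\ell(u)=f(z)+\langle g,u-z\rangle$.

> **Procedure Probe$(x,t)$**, for $t\ge1$
>
> 1. Compute a certified step $(z,\ell)$ at $y=x/t$.
> 2. If $f(z)\le-1/4$, end the stage with output $z$. Otherwise, if $g=0$, end the stage with output $0$.
> 3. If $t=1$ or $\ell(y)\ge1$, return the half-space $H=\{u:\langle g,x-u\rangle\ge t\|g\|/4\}$.
> 4. Otherwise return "low".

### Exploring one slice

> **Procedure Slice$(V,q)$**, for $q\in V$
>
> Set $A=q+V^\perp$, $Q=B(0,2\rho)$ and $c=q$. Let $s$ be the smallest power of two with $s\ge\max\{2,\rho\}$.
>
> While $A\cap Q\neq\emptyset$:
> 1. Let $x$ be the projection of $c$ on $A\cap Q$, and let $D=\|x-c\|$.
> 2. Set $t=s/2$ if $D<10s$, and $t=D/10$ otherwise. Call Probe$(x,t)$.
> 3. If it returns a half-space $H$, set $Q\leftarrow Q\cap H$. Otherwise, if $D<10s$, set $c\leftarrow x$ and $s\leftarrow s/2$. Otherwise **return the direction** $v=(x-c)/D$.
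>
> **Return the set** $Q$.

### The outer loop

Write $\Pi_V$ for the orthogonal projector on $V$, and $m=\dim V$.

> **Algorithm Stage**
>
> Set $V=P=\{0\}$.
>
> While $m=0$ or $\operatorname{vol}_m(P)\ge(2\sqrt m)^{-m}$:
> 1. Let $q$ be the centroid of $P$. Call Slice$(V,q)$.
> 2. If it returns a direction $v$, set $V\leftarrow V+\mathbb Rv$ and $P\leftarrow P+[-2\rho,2\rho]v$.
> 3. If it returns the empty set, end the stage with output $0$.
> 4. If it returns a nonempty set $Q$, then $q\notin\Pi_VQ$. Choose a nonzero $b\in V$ with $\langle b,u-q\rangle\le0$ on $\Pi_VQ$. Set $P\leftarrow P\cap\{u:\langle b,u-q\rangle\le0\}$.
>
> Output $0$.

The algorithm uses neither $r$ nor the widths.

## 5. Global complexity and choice of κ

Statements in Sections 5 and 6 are in the original units. Proofs follow the conclusion.

**Theorem 1 (outer loop).** *Let $f$ be any closed proper convex function with $S(\Delta_0)\subset B(x^\star,R)$. For every $\kappa>0$, a stage returns a point of $S(3\Delta/4)$. If $\kappa\,w_r(\Delta)^2\le\Delta$, then $\dim V\le2r$ throughout, and the number of certified steps is*

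$$O\big((r+1)\,\log(2\rho)\,\log(2\rho(r+1))\big).$$

### Requirements on $\mathcal M$

**Proposition 2 (inner loop).**

*(a) Suppose that on the subproblems $h=f+\frac\kappa2\|\cdot-y\|^2$, the iterates of $\mathcal M$ satisfy*

$$\mathbb E\,h(u_k)-h^\star\le C_{\mathcal M}(1-\tau_{\mathcal M})^k\,(h(u_0)-h^\star).$$

*Then $O(\tau_{\mathcal M}^{-1}\log(2C_{\mathcal M}\rho/\nu))$ iterations and one value of $f$ give any certified step requested by the stage, with probability at least $1-\nu$.*

*(b) If $f$ is $G$-Lipschitz, then $\tilde O(1+G^2/(\kappa\Delta))$ values and subgradients give a certified step.*

For example, take Prox-SVRG [Xiao and Zhang, 2014] with $\kappa=L/n$. A stage then costs $\tilde O(r+1)$ passes over the data, where $r$ counts the directions that are flatter than $L/n$.

### Choosing κ automatically

A stage is correct for every $\kappa$. We can therefore run a geometric grid of values side by side and keep the first answer.

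**Theorem 3 (global complexity).** *Let $0<\varepsilon<\Delta_0$. Without knowledge of the widths, a point of $S(\varepsilon)$ can be found at the following cost.*

*(a) For problem (1), with probability at least $1-\nu$, the number of oracle calls is*

$$\tilde O\left(\max_{\varepsilon\le\Delta\le\Delta_0}\ \min_{j\ge0}\ (j+1)\Big(n+w_j(\Delta)\sqrt{nL/\Delta}\Big)\right). \tag{3}$$

*For $n=1$ the method is deterministic.*

*(b) For a convex $G$-Lipschitz function, the number of values and subgradients is*

$$\tilde O\left(\max_{\varepsilon\le\Delta\le\Delta_0}\ \min_{j\ge0}\ (j+1)\Big(1+\frac{G^2w_j(\Delta)^2}{\Delta^2}\Big)\right). \tag{4}$$

Here $\tilde O$ hides powers of logarithms of $\Delta_0/\varepsilon$, of $LR^2/\varepsilon$ or $GR/\varepsilon$, of $1/\nu$, and of the bound itself.

The choice $j=0$ gives the accelerated and subgradient rates. The choice $j=d$ gives the cutting-plane rate. Intermediate choices can be much better than both. The next theorem shows that the whole interpolation is sharp, including the factor $j+1$.

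A *span method* starts at $0$ and keeps its queries and its output in the span of the gradients it has received. It may be adaptive and randomized. When $\psi=0$, the methods of Theorem 3 are span methods.

**Theorem 4 (optimality for every sequence of widths).** *There are universal constants $c_0,c_1>0$ with the following property. Fix $\Delta>0$ and $\bar w_0\ge\bar w_1\ge\dots\ge0$. Consider functions, in any dimension, with $0\in S(\Delta)$ and $w_j(\Delta)\le\bar w_j$ for all $j$. The task is to find a point of $S(3\Delta/4)$ with probability greater than $2/3$.*

*(a) Let $N=\min_j(j+1)\big(1+\bar w_j\sqrt{L/(n\Delta)}\big)$. If $N\ge c_0$, every span method needs $c_1nN$ calls on some quadratic instance of (1) with $\psi=0$.*

*(b) Let $N=\min_j(j+1)(1+G^2\bar w_j^2/\Delta^2)$. If $N\ge c_0$, every span method needs $c_1N$ calls on some convex $G$-Lipschitz function.*

*Part (b), and part (a) with $n=1$, also hold for every deterministic method.*

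## 6. Examples: formulations

**Corollary 5.** *For problem (1), the method of Theorem 3 has the following complexities. Each is polylogarithmic in $1/\varepsilon$.*

*(a) **Growth away from a subspace.** If $f(x)-f^\star\ge\frac\mu2\operatorname{dist}(x-x^\star,U)^2$ on $S(\Delta_0)$ and $\dim U=r$, the cost is*

$$\tilde O\big((r+1)(n+\sqrt{nL/\mu})\big).$$

*(b) **Flat directions that move.** Suppose that $f_0$ is $C^2$ and that, at each point of $S(\Delta_0)$, its Hessian has at most $r$ eigenvalues below $\mu$. The cost is*

$$\tilde O\big((r+1)n+(r+1)^{3/2}\sqrt{nL/\mu}\big).$$

*(c) **The $\ell_1$ penalty.** Let $\psi=\lambda\|\cdot\|_1$ and $\gamma\in(0,1]$. If $r$ entries of $\nabla f_0(x^\star)$ exceed $(1-\gamma)\lambda$ in absolute value, the cost is*

$$\tilde O\Big((r+1)\Big(n+\frac{\sqrt{nL\Delta_0}}{\gamma\lambda}\Big)\Big).$$

*(d) **The nuclear norm.** Let $\psi=\lambda\|\cdot\|_*$ and $\gamma\in(0,1]$, and suppose that $\|X\|_*\le\beta$ on $S(\Delta_0)$. If $k$ singular values of $\nabla f_0(X^\star)$ exceed $(1-\gamma)\lambda$, the cost is*

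$$\tilde O\Big((k^2+1)\Big(n+\sqrt{\frac{nL\beta}{\gamma\lambda}}\Big)\Big).$$

Part (a) covers least squares with any convex penalty, where $\mu$ is the $(r+1)$-th smallest eigenvalue of the Hessian of $f_0$.

Parts (c) and (d) hold for every smooth convex loss, and for all $\gamma$ simultaneously. Linear rates for these problems are usually derived from error bounds [see Zhou and So, 2017]. No error-bound constant or restricted eigenvalue appears here.

## 7. Conclusions and perspectives

- After smoothing, the number of outer steps is governed by the number of directions flatter than $\kappa$. How flat they are matters only logarithmically.
- We replace the L-BFGS update, so we do not prove these rates for QuickeNing itself.
- We count oracle calls. The auxiliary problems live in dimension $O(r+\log 2\rho)$, but exact centroids are expensive and our constants are large. We make no claim about practical speed.
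- Two questions remain open: whether Theorem 4 holds for arbitrary randomized methods, and whether the exponent $3/2$ in Corollary 5(b) can be lowered to $1$.

## A. Outer-loop convergence analysis

We work in normalized units. Let $C=\{y:F(y)\le2\}$. This set is convex. It contains $B(0,2)$, because $F(y)\le f(0)+\|y\|^2/2$. In particular, $sC\subset tC$ whenever $0<s\le t$.

**Lemma 6 (probes).** *If Probe$(x,t)$ returns "low", then $x\in tC$. If it returns $H$, then $\operatorname{dist}(x,H)=t/4$. If in addition $f^\star<-3/4$, then $B(x^\star,1/4)\subset H$.*

*Proof.* Put $a=\ell(y)$. In the low case $a<1$, so (2) gives $F(y)\le9/8$ and $y\in C$.

In the other case, the distance follows from the definition of $H$. The stage did not end, so $f(z)>-1/4$, and (2) gives

$$\|g\|^2\le 2a+\tfrac34. \tag{5}$$

Assume $f^\star<-3/4$, so that $\ell(x^\star)<-3/4$. We claim that $\langle g,x-x^\star\rangle\ge t\|g\|/2$.

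If $t=1$, then (5) gives

$$\langle g,x-x^\star\rangle=a-\ell(x^\star)\ge\tfrac12\|g\|^2+\tfrac38\ge\tfrac12\|g\|.$$

If $a\ge1$, then (5) gives $\|g\|\le2a$. Since $\ell(0)\le f(0)=0$,

$$\langle g,x-x^\star\rangle\ge\ell(x)=ta-(t-1)\ell(0)\ge ta\ge t\|g\|/2.$$

This proves the claim. For $u\in B(x^\star,1/4)$, it gives $\langle g,x-u\rangle\ge(t/2-1/4)\|g\|\ge t\|g\|/4$. ∎

**Lemma 7 (a slice is cheap).** *Slice makes $O(\log2\rho)$ probes, all with $\|y\|\le2\rho$. If it returns a direction $v$, then $v$ is a unit vector orthogonal to $V$, and $10v\in C-C$.*

*Proof.* If the loop is entered, then $\|q\|\le2\rho$, because $q$ is the point of $A$ with least norm. Thus initially $c\in A\cap Q$ and $c\in sC$.

The anchor $c$ changes only after a low answer with $t=s/2$. Such an answer requires $t>1$, so the new $s$ is still a power of two that is at least $2$. By Lemma 6, the relation $c\in sC$ is preserved. Hence $t\ge1$ and $\|x/t\|\le2\rho$ at every probe. There are at most $\log_2(2\rho)$ anchors.

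Fix an anchor. Suppose that a cut is made at $x$ and that the loop continues, with next projection $x_+$. The point $x_+$ belongs to the previous set $A\cap Q$ and to $H$. The projection inequality and Lemma 6 give

$$D_+^2\ge D^2+\|x_+-x\|^2\ge D^2+t^2/16.$$

While $D<10s$, each cut adds at least $s^2/64$ to $D^2$. So each anchor has at most $6401$ probes in this regime.

Once $D\ge10s$, this inequality persists and the anchor never changes again. Each further cut multiplies $D^2$ by at least $1+1/1600$. Since $20\le D\le4\rho$ in this regime, it lasts for $O(\log2\rho)$ probes.

Finally, suppose that $v$ is returned. Then $t=D/10\ge s$, so both $x$ and $c$ belong to $tC$. Therefore $10v=(x-c)/t\in C-C$. Both points lie in $A$, so $v\perp V$. ∎

**Lemma 8 (few directions are added).** *If $w_r(1)\le1$, then $\dim V\le2r$ throughout the stage.*

*Proof.* Let $U$ attain the width. If $f(z)-f^\star=\theta>1$, convexity gives $x^\star+(z-x^\star)/\theta\in S(1)$. Hence, for all $z$,

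$$\operatorname{dist}(z-x^\star,U)\le\max\{1,f(z)-f^\star\}.$$

Take $y\in C$, let $z$ be its exact proximal point, and put $\sigma=\|y-z\|$. Then $0\le f(z)-f^\star\le3-\sigma^2/2$. Thus $\sigma\le\sqrt6$ and

$$\operatorname{dist}(y-x^\star,U)\le\sigma+\max\{1,3-\sigma^2/2\}\le\tfrac72.$$

By Lemma 7, each added direction satisfies $\operatorname{dist}(v,U)\le7/10$, so $\|\Pi_Uv\|^2\ge1/2$. The added directions $v_1,\dots,v_m$ are orthonormal. Therefore

$$\frac m2\le\sum_{i=1}^m\|\Pi_Uv_i\|^2\le\operatorname{tr}\Pi_U\le r.\qquad∎$$

**Proof of Theorem 1.**

*Correctness.* An output with $f(z)\le-1/4$ lies in $S(3/4)$, because $f^\star\ge-1$. The output $0$ is correct if $f^\star\ge-3/4$. It remains to show that $0$ is never output when $f^\star<-3/4$.

If Probe found $g=0$ and $f(z)>-1/4$, then (2) would give $f^\star\ge\ell(x^\star)=\ell(y)>-3/8$. This is impossible.

By Lemma 6, every set $Q$ contains $B(x^\star,1/4)$, so it is nonempty. By induction, $P\supset\Pi_VB(x^\star,1/4)$. Indeed, step 4 preserves this inclusion by the choice of $b$, and step 2 preserves it because $B(x^\star,1/4)\subset B(0,2\rho)$. An $m$-dimensional ball of radius $1/4$ contains a cube of side $1/(2\sqrt m)$. So the volume test never fails.

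*Number of steps.* Step 2 multiplies the volume of $P$ by $4\rho$, with the convention $\operatorname{vol}_0(P)=1$. Step 4 occurs only when $m\ge1$. A half-space bounded by a hyperplane through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume [Grünbaum, 1960].

Suppose that a call to Slice begins after $m\ge1$ directions and $k$ executions of step 4. Then

$$(2\sqrt m)^{-m}\le\operatorname{vol}_m(P)\le(4\rho)^m(1-1/e)^k,$$

so $k\le e\,m\log(8\rho\sqrt m)$. This is call number $m+k+1$. Since $m\le d$, the stage always terminates.

The hypothesis $\kappa w_r(\Delta)^2\le\Delta$ reads $w_r(1)\le1$ in normalized units. Lemma 8 then gives $m\le2r$, and Lemma 7 bounds the cost of each call. ∎

## B. Inner-loop complexity analysis

**Proof of Proposition 2.** We use normalized units, with $h=f+\frac12\|\cdot-y\|^2$ and $\|y\|\le2\rho$.

(a) Start $\mathcal M$ at $0$, where $h(0)-h^\star\le1+2\rho^2$. Put $\eta=(100\rho)^{-2}$. By Markov's inequality, the stated budget gives a point $z$ with $h(z)-h^\star\le\eta$, with probability at least $1-\nu$.

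Let $p$ minimize $h$ and set $g=y-z$. Strong convexity gives $\|z-p\|\le\sqrt{2\eta}$. It also gives, for every $u$,

$$h(u)\ge h^\star+\tfrac12\|u-p\|^2\ge h(z)-\eta+\tfrac12\|u-z\|^2-\sqrt{2\eta}\,\|u-z\|.$$

Expanding the squares, we obtain

$$f(u)\ge f(z)+\langle g,u-z\rangle-\eta-\sqrt{2\eta}\,\|u-z\|.$$

Moreover, $\frac12\|z-y\|^2\le h(0)+\eta+1\le4\rho^2$, so $\|z\|\le5\rho$. For $\|u\|\le\rho$, the two error terms therefore add up to at most $\eta+6\rho\sqrt{2\eta}<1/8$. Hence

$$\ell(u)=f(z)+\langle g,u-z\rangle-\tfrac18$$

satisfies the first condition in (2). It satisfies the second with equality.

(b) The normalized Lipschitz constant is $\Gamma=G/\sqrt{\kappa\Delta}$. We use the standard follow-the-leader argument. Set $u_1=y$, let $\ell_k$ be a linearization of $f$ at $u_k$, and let $u_{k+1}$ minimize

$$M_k(u)=\sum_{i\le k}\Big(\ell_i(u)+\tfrac12\|u-y\|^2\Big).$$

Then $\|u_k-y\|\le\Gamma$, and $\nabla M_k(u_k)=\nabla\ell_k+u_k-y$ has norm at most $2\Gamma$. The Hessian of $M_k$ is $kI$. With $M_0=0$, this gives

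$$\min M_k\ge\min M_{k-1}+h(u_k)-2\Gamma^2/k.$$

After $T$ steps, let $z$ be the point among $u_1,\dots,u_T$ with the smallest value of $h$. Let $\ell$ be the average of $\ell_1,\dots,\ell_T$, with slope $g$. Since $\min M_T/T=\ell(y)-\frac12\|g\|^2$,

$$h(z)+\tfrac12\|g\|^2\le\ell(y)+\frac{2\Gamma^2(1+\log T)}T.$$

Thus (2) holds for some $T=\tilde O(1+\Gamma^2)$. ∎

**Proof of Theorem 3.** For (a), take $\mathcal M$ to be Katyusha [Allen-Zhu, 2018]. For an average of $n$ convex $L$-smooth functions plus a $\kappa$-strongly convex proximable term, it reduces the expected gap to a fraction $\eta\le1/2$ of its initial value in $O((n+\sqrt{nL/\kappa})\log(1/\eta))$ calls. For $n=1$, the accelerated proximal gradient method gives this bound deterministically. Allow the $i$-th inner solve a failure probability of $\nu/(2i^2)$. Then all solves succeed with probability at least $1-\nu$.

Run a stage for each $\Delta=(3/4)^k\Delta_0$ that exceeds $\varepsilon$. Put $\bar\kappa=L/n$ in case (a) and $\bar\kappa=G^2/\Delta$ in case (b). Within a stage, use the grid $\kappa=4^i\Delta/R^2$, from $i=0$ to the first value that is at least $\bar\kappa$. Interleave the oracle calls of these logarithmically many copies, and stop when one of them finishes. Its output is correct by Theorem 1.

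Fix $j$. Since $w_j(\Delta)\le R$, there is a largest grid value with $\kappa w_j(\Delta)^2\le\Delta$. It satisfies $\kappa\ge\bar\kappa$ or $4\kappa w_j(\Delta)^2>\Delta$. In cases (a) and (b) respectively, this gives

$$\sqrt{nL/\kappa}\le n+2w_j(\Delta)\sqrt{nL/\Delta},\qquad \frac{G^2}{\kappa\Delta}\le1+\frac{4G^2w_j(\Delta)^2}{\Delta^2}.$$

By Theorem 1, this copy finishes after $\tilde O(j+1)$ certified steps. Apply Proposition 2, minimize over $j$, and sum over the $O(\log(2\Delta_0/\varepsilon))$ stages. ∎

## C. Widths in the examples

**Proof of Corollary 5.** In each case we bound a width for $\Delta\le\Delta_0$ and insert the bound in (3).

(a) The assumption gives $w_r(\Delta)\le\sqrt{2\Delta/\mu}$.

(b) Put $m=4r+1$ and $\delta=w_{4r}(\Delta)$. We show that $\delta^2\le700\,m\Delta/\mu$. We may assume $\delta>0$.

Choose $p_1,\dots,p_m\in S(\Delta)-x^\star$ spanning a parallelepiped of maximal volume. This volume is positive. By maximality, each $p_j$ is at distance at least $\delta$ from the span of the others.

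For $J\subset\{1,\dots,m\}$, let $(p_j^*)_{j\in J}$ be the basis dual to $(p_j)_{j\in J}$ within their span. Then $\|p_j^*\|\le1/\delta$, and $\sum_{j\in J}p_jp_j^{*\top}$ is an orthogonal projector of rank $|J|$. For every subspace $E$ of dimension at most $r$, it follows that

$$|J|-r\le\sum_{j\in J}\langle p_j^*,(I-\Pi_E)p_j\rangle\le\frac1\delta\sum_{j\in J}\operatorname{dist}(p_j,E).$$

For $x\in S(\Delta)$, let $E$ be spanned by the eigenvectors of $\nabla^2f_0(x)$ with eigenvalues below $\mu$. By the Cauchy–Schwarz inequality,

$$\sum_{j\in J}p_j^\top\nabla^2f_0(x)\,p_j\ge\frac{\mu\delta^2}m(|J|-r)_+^2. \tag{6}$$

The point $x(\xi)=x^\star+\frac1{4m}\sum_j(2+\xi_j)p_j$ lies in $S(\Delta)$ for all $\xi\in[-2,2]^m$. Put $\phi(\xi)=f_0(x(\xi))$, and let $\xi$ be uniform on $[-1,1]^m$. The function $t\mapsto\mathbb E\psi(x(t\xi))$ is even and convex, so it is nondecreasing on $[0,2]$. Convexity of $\phi$ and integration by parts give

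$$\Delta\ge\mathbb E[\phi(2\xi)-\phi(\xi)]\ge\mathbb E\langle\xi,\nabla\phi(\xi)\rangle=\mathbb E\sum_j\frac{1-\xi_j^2}2\,\partial_{jj}\phi(\xi).$$

Keep only the indices in $J=\{j:|\xi_j|\le1/2\}$. We have $\mathbb E|J|-r\ge m/4$. By (6) and Jensen's inequality,

$$\Delta\ge\frac38\cdot\frac1{16m^2}\cdot\frac{\mu\delta^2}m\cdot\frac{m^2}{16}\ge\frac{\mu\delta^2}{700\,m}.$$

For (c) and (d), put $Y=-\nabla f_0(x^\star)\in\partial\psi(x^\star)$. Since $\psi$ is a norm, $\langle Y,x^\star\rangle=\psi(x^\star)$. Convexity of $f_0$ gives

$$f(x)-f^\star\ge\psi(x)-\langle Y,x\rangle. \tag{7}$$

(c) Let $J$ index the $r$ large entries of $Y$. All entries are at most $\lambda$ in absolute value, so the right side of (7) is at least $\gamma\lambda\sum_{j\notin J}|x_j|$. Thus $x^\star$ is supported on $J$, and $w_r(\Delta)\le\Delta/(\gamma\lambda)$.

(d) Let $\Pi_1$ and $\Pi_2$ project on the top $k$ left and right singular vectors of $Y$. For unit vectors $a$ and $b$, put $\omega=\|a-\Pi_1a\|^2+\|b-\Pi_2b\|^2$. Then

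$$a^\top Yb\le\lambda\Big(1-\frac\omega2\Big)+(1-\gamma)\lambda\frac\omega2=\lambda-\frac{\gamma\lambda\omega}2,\qquad \|ab^\top-\Pi_1ab^\top\Pi_2\|_F^2\le\omega.$$

Apply this to each term of a singular value decomposition $X=\sum_i\sigma_ia_ib_i^\top$ of a matrix $X\in S(\Delta)$. By (7), $\sum_i\sigma_i\omega_i\le2\Delta/(\gamma\lambda)$. Therefore

$$\|X-\Pi_1X\Pi_2\|_F\le\sum_i\sigma_i\sqrt{\omega_i}\le\sqrt{2\beta\Delta/(\gamma\lambda)}.$$

Taking $\Delta=0$ shows that $X^\star=\Pi_1X^\star\Pi_2$. Matrices of this form make up a space of dimension $k^2$, so $w_{k^2}(\Delta)\le\sqrt{2\beta\Delta/(\gamma\lambda)}$. ∎

## D. Lower bounds

The constructions adapt the chains of Nemirovski and Yudin [1983] and Nesterov [2004]. Han, Xie and Zhang [2024] also split a chain among components. The additional point here is to control all the widths.

**Proof of Theorem 4(a).** Let $K=\lfloor N/9\rfloor$. On $\mathbb R^K$, define $(Bx)_k=x_k-x_{k+1}$, with $x_{K+1}=0$. Draw $i_1,\dots,i_K$ independently and uniformly from $\{1,\dots,n\}$. With $\alpha=\sqrt{8n\Delta/(LK)}$, set

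$$f_i(x)=\frac L8\sum_{k:\,i_k=i}(Bx)_k^2-\frac{L\alpha}{4n}x_1.$$

Each $f_i$ is convex and $L$-smooth, because $\|B\|\le2$. Their average satisfies

$$f(x)-f^\star=\frac L{8n}\|Bx-\alpha\mathbf 1\|^2.$$

The gap at $0$ is $\Delta$. At a point supported on the first $k$ coordinates, it is at least $(1-k/K)\Delta$.

*Widths.* The $(j+1)$-th smallest singular value of $B$ is

$$2\sin\frac{(2j+1)\pi}{4K+2}\ge\frac{2(j+1)}{3K}.$$

For $j<K$, this gives

$$w_j(\Delta)\le\frac{3K}{2(j+1)}\sqrt{\frac{8n\Delta}L}\le\frac N{2(j+1)}\sqrt{\frac{n\Delta}L}\le\bar w_j.$$

The last inequality uses the definition of $N$ and $j+1\le N/2$. For $j\ge K$ the width is zero.

*Number of calls.* Start a counter at $k=1$, and increase it whenever the method queries component $i_k$. By induction, all gradients received are supported on the first $k$ coordinates. No answer depends on $i_k$ before the counter reaches $k$. After that, an unsuccessful query excludes at most one value of $i_k$. So each increase takes at least $n/2$ calls with probability at least $1/2$. (If the method stops, continue it by cycling through the components.)

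Success requires $M=\lceil K/4\rceil-1$ increases. The number of slow increases among them is at most $M$ and has mean at least $M/2$. It is therefore at least $M/4$ with probability at least $1/3$. Hence a method with fewer than $nM/8$ calls fails with probability at least $1/3$. By averaging, this also holds for some fixed choice of $i_1,\dots,i_K$.

**Proof of Theorem 4(b).** Let $K=\lfloor N/162\rfloor$ and $\mathcal C=\{x\in\mathbb R^K:1\ge x_1\ge\dots\ge x_K\ge0\}$. Define

$$\phi(x)=\max_k(1-x_k)+2\operatorname{dist}(x,\mathcal C).$$

This function is convex and $3$-Lipschitz. It satisfies $\phi\ge\operatorname{dist}(\cdot,\mathcal C)$, $\phi(\mathbf 1)=0$ and $\phi(0)=1$.

*Number of calls.* Let $x$ be supported on the first $k<K$ coordinates. Then $\phi(x)\ge1$, and the maximum is attained at some index at most $k+1$. The projection of $x$ on $\mathcal C$ is also supported on the first $k$ coordinates, because setting a tail to zero preserves $\mathcal C$. So the oracle can return a subgradient supported on the first $k+1$ coordinates. A span method therefore needs $K$ calls.

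*Widths.* For $1\le j<K$, divide the coordinates into $j$ consecutive blocks of size at most $\lceil K/j\rceil$. Let $U$ consist of the vectors that are constant on each block, and note that $\mathbf 1\in U$. The oscillations of a point $x\in\mathcal C$ on the blocks add up to at most $1$. Hence

$$\operatorname{dist}(x-\mathbf 1,U)^2\le\lceil K/j\rceil\le\frac{4K}{j+1}.$$

The final bound also holds for $j=0$ with $U=\{0\}$. The set $\{\phi\le1\}$ is within distance $1$ of $\mathcal C$, so its $j$-th width is at most $3\sqrt{K/(j+1)}$.

Now let $f(x)=\Delta\,\phi(Gx/(3\Delta))$. It is $G$-Lipschitz, and for $j<K$,

$$w_j(\Delta)^2\le\frac{81K\Delta^2}{G^2(j+1)}\le\frac{N\Delta^2}{2G^2(j+1)}\le\bar w_j^2.$$

**Deterministic methods.** In (b), and in (a) with $n=1$, build an orthonormal basis $v_1,v_2,\dots$ of $\mathbb R^K$ while the method runs. At query $k$, choose $v_{2k-1}$ so that the query lies in the span of $v_1,\dots,v_{2k-1}$. Choose any further orthonormal vector $v_{2k}$, and answer with the hard function written in this basis. The answer involves only $v_1,\dots,v_{2k}$, so it is consistent with every completion of the basis.

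After $T$ queries, one more basis vector places the output in the span of the first $2T+1$. Widths are invariant under orthogonal maps. Success therefore requires $2T+1\ge K/4$. ∎
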